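# Randomized K-means and the Posterior Partition of a Gaussian Dirichlet Process Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether minimizers of randomized K-means-like objectives can reproduce the posterior law of the entire partition in a Dirichlet process mixture. We study large samples under the Gaussian location model with known covariance and a compactly supported base measure. The data come from a finite mixture with at least two components, or from a light-tailed density whose best mixture approximation is of that form and nondegenerate. If independent finite-variance weights multiply the squared distances, one weight per observation, the existing random-weighting objectives misplace a positive fraction of the sample. If the logarithm of an exponential weight is instead added for each observation–cluster pair, we find the probability that a typical partition is the minimizer, up to a factor $1+o(1)$. It is a pseudo-likelihood times $\det(I-R)$, where $R$ is the fraction of missing information. One such minimizer is overdispersed by an explicit amount. After adding small clusters drawn from the prior, resampling among an arbitrarily slowly growing number of minimizers reproduces the posterior partition in total variation. The positive results concern global minimizers, and we give no bound on running time.

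**Keywords:** Dirichlet process mixture, random weighting, DP-rich, perturb-and-MAP, missing information, total variation.

## 1 Introduction

***Motivation.*** Ng and Newton (2022) quantify clustering uncertainty by minimizing a K-means-like objective many times, each time with fresh random weights. They hoped (see their Section 2.3) that the whole posterior of a Dirichlet process mixture (DPM) could be converted into randomized K-means problems in this way. Their comparison with the posterior is numerical, and their consistency theorems show that the minimizers concentrate at a population optimum. Whether the random partition has the posterior law remained open. This is a question about $n$ dependent labels, so limit theorems for the centroids do not answer it.

***Related work.*** Random weighting of likelihoods goes back to Newton and Raftery (1994). Fong et al. (2019) and Marin et al. (2023) apply it to finite mixtures. The DP-means objective is due to Kulis and Jordan (2012) and Broderick et al. (2013), and Ng and Newton (2022) add the cluster-size term that gives DP-rich. Hard assignment is known to bias the estimates of mixture parameters (Bryant and Williamson, 1978).

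Adding Gumbel noise to each label before optimizing is the unary perturb-and-MAP method of Papandreou and Yuille (2011). It is exact for independent labels. For dependent labels, Hazan et al. (2016) give partition-function bounds and a sequential sampler that requires expected optimal values. Optimizing with frozen noise also resembles simulated EM with reused random numbers, for which Nielsen (2000) derives the limit law of the parameter estimate. Neither line of work gives the law of the optimal label vector in a mixture model.

For finite-mixture data, Ascolani (2026) proves that the DPM posterior has $K$ large clusters, and also logarithmically many small ones when its concentration parameter is large enough. Kumar et al. (2026) give a polynomial-time Markov chain sampler for finite Gaussian mixtures, with a total variation guarantee on the labels. Our question is instead what randomized optimization can produce.

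***Our contribution.*** We work with the Gaussian location DPM with known covariance and a compactly supported base measure. Assumption 2.1 requires a finite best-fitting mixture with $K\ge2$ components, which is either the truth or nondegenerate. In this setting we prove three things.

1. With i.i.d. finite-variance weights on the observations, the objectives of Ng and Newton (2022) stay a positive fraction of the sample away from a posterior draw, whatever their penalties (Theorem 4.1).
2. With one weight per observation–cluster pair, the global minimizer obeys a local limit theorem on the space of partitions (Theorem 4.2). It is within $O_P(\sqrt n)$ labels of a DPM posterior draw. Its total variation distance from the $K$-component posterior has an explicit positive limit.
3. Add small clusters drawn from the prior, and resample among $B_n$ global minimizers according to their mixture likelihood. The output converges in total variation to the DPM posterior partition, small clusters included (Theorem 4.3). Any $B_n\to\infty$ suffices with suitable tuning, and $K$ need not be known.

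The main step is to show that a typical fixed point of the randomized Lloyd iteration is the global minimizer with a probability that is asymptotically the same for all of them. Proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Working model

Let $\phi$ be the standard normal density on $\mathbb R^d$. Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $H$ be a probability measure on $\Theta$ with a continuous positive density. The working model is
$$G\sim DP(\alpha H),\qquad \vartheta_i\mid G\sim G,\qquad y_i\mid\vartheta_i\sim N(\vartheta_i,I).$$
Ties among the $\vartheta_i$ partition $\{1,\dots,n\}$, and $\Pi_n$ denotes the posterior law of this partition. We write $\Pi_n^K$ for the corresponding law in the $K$-component mixture, with a fixed symmetric Dirichlet prior on the proportions and centers drawn independently from $H$. The distance between two partitions is the least number of observations whose deletion makes them equal.

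For a finite measure $x$ on $\Theta$ with total mass $|x|$, put
$$f_x(y)=\int\phi(y-\theta)\,x(d\theta),\qquad \ell_n(x)=\sum_{i=1}^n\log f_x(y_i)-n|x|.$$

### 2.2 Sampling distribution

**Assumption 2.1.** The data are i.i.d. from an absolutely continuous $F_*$ with $\int e^{a|y|}dF_*<\infty$ for every $a$. There is a probability measure $G_*=\sum_{k=1}^K\pi_k\delta_{\mu_k}$ with $K\ge2$ and all $\pi_k>0$. Its atoms are interior to $\Theta$ and have strictly increasing first coordinates. With
$$D(\theta)=\int\frac{\phi(y-\theta)}{f_{G_*}(y)}\,dF_*(y),$$
one of the following holds.

- **(W)** $F_*$ has density $f_{G_*}$, so that $D\equiv1$.
- **(M)** $D\le1$ on $\Theta$, with equality exactly at the $\mu_k$, and each $\nabla^2D(\mu_k)$ is negative definite.

Set $\varepsilon_n=n^{-1/2}$ under (W) and $\varepsilon_n=n^{-1}$ under (M).

The inequality $D\le1$ says that $G_*$ maximizes the population likelihood (Lindsay, 1983). Case (M) is its nondegenerate misspecified form.

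### 2.3 Missing information

Put $q=K(d+1)$ and $t(y)=(1,y)$. Let $t_k(y)\in\mathbb R^q$ have $t(y)$ in block $k$ and zeros elsewhere. Let $p_k(y)=\pi_k\phi(y-\mu_k)/f_{G_*}(y)$, and define
$$J=\sum_k\pi_k\int t_kt_k'\,\phi(y-\mu_k)\,dy,\qquad V=\int\Big\{\sum_kp_kt_kt_k'-\Big(\sum_kp_kt_k\Big)\Big(\sum_kp_kt_k\Big)'\Big\}dF_*.$$
The matrix $R=J^{-1/2}VJ^{-1/2}$ is the fraction of missing information of Dempster et al. (1977). It is nonzero because $K\ge2$. By Lemma S.1 its eigenvalues lie in $[0,1)$.

## 3 Methodology

### 3.1 Pair-weighted DP-rich

Fix a finite, possibly zero, measure $\nu=\sum_j\nu_j\delta_{\zeta_j}$ on $\Theta$. We call its atoms *satellites*. An allocation sends each observation either to a satellite or to one of $\kappa\ge0$ nonempty *free clusters* $C_1,\dots,C_\kappa$, which have sizes $n_k$ and means $\bar y_k$. The allocation is *admissible* if the $\bar y_k$ lie in $\Theta$ and have increasing first coordinates.

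Draw independent $\mathrm{Exp}(1)$ weights $W_{ik}$ and $W'_{ij}$, and minimize over admissible allocations
$$
\begin{aligned}
\mathscr L={}&\sum_{k=1}^{\kappa}\Big[\sum_{i\in C_k}\Big\{\tfrac12|y_i-\bar y_k|^2+\log W_{ik}\Big\}-\log\Gamma(n_k)\Big]+\lambda_n\kappa\\
&+\sum_j\sum_{i\to j}\Big\{\tfrac12|y_i-\zeta_j|^2-\log(n\nu_j)+\log W'_{ij}\Big\}.
\end{aligned}\tag{3.1}
$$
Here $i\to j$ means that observation $i$ is sent to satellite $j$. If no admissible allocation exists, which requires $\nu=0$, return a single cluster.

Without its $\log W$ terms, the first line of (3.1) is the DP-rich objective. The clusters of the output are the free clusters and the occupied satellites. The fitted measure is
$$\hat x=\sum_{k\le\kappa}(n_k/n)\,\delta_{\bar y_k}+\nu .$$

### 3.2 Resampling

**Algorithm 1.** The inputs are $\lambda_n$, $u_n$ and $B_n$.

1. Independently for $b=1,\dots,B_n$:
   - Draw $U\sim\mathrm{Unif}(0,1)$ and $G'\sim DP(\alpha H)$, and set $\nu=u_nU^{1/\alpha}G'$.
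   - Draw fresh weights, minimize (3.1), and record the partition and its fitted measure $\hat x_b$.
2. Return partition $b$ with probability proportional to $\exp\ell_n(\hat x_b)$.

Step 2 is importance resampling (Rubin, 1988). Its weights contain no proposal density, and Theorem 4.2 explains why none is needed. Throughout we assume
$$\lambda_n/\sqrt{n\log n}\to\infty,\qquad \lambda_n/n\to0,\qquad nu_n/\lambda_n\to0.\tag{3.2}$$

## 4 Large Sample Asymptotics

Assumption 2.1 and (3.2) hold in this section. Limits are taken as $n\to\infty$, with $d,\alpha,H$ and $F_*$ fixed.

### 4.1 One weight per observation

Let $W_1,\dots,W_n$ be i.i.d. positive weights, independent of the data, from a fixed law with finite variance. Fix $\xi_0\ge0$ and $\mu_0\in\mathbb R^d$. Give a cluster $C$ the centroid
$$m_C=\frac{\sum_{i\in C}W_iy_i+\xi_0\mu_0}{\sum_{i\in C}W_i+\xi_0}.$$
Call a partition *stable* if there are a positive definite $\Sigma$ and $\lambda_2\ge0$ with the following property. For all distinct clusters $C,C'$ with $|C|\ge2$ and all $i\in C$,
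$$\tfrac12W_i\|y_i-m_C\|_\Sigma^2-\lambda_2\log(|C|-1)\le\tfrac12W_i\|y_i-m_{C'}\|_\Sigma^2-\lambda_2\log|C'|,\tag{4.1}$$
where $\|v\|_\Sigma^2=v'\Sigma^{-1}v$. The global minimizers of objectives (3.6) and (3.12)–(3.14) of Ng and Newton (2022) are stable. So are the partitions at which their Algorithm 2 converges.

**Theorem 4.1 (Observation weights miss the posterior).** *There is $c>0$ such that, with probability tending to one, a draw from $\Pi_n$ is at distance at least $cn$ from every stable partition. This holds for any coupling of the draw with the weights.*

### 4.2 One weight per observation–cluster pair

Let $Q_n$ be the law, given the data, of the partition minimizing (3.1) with $\nu=0$. For a partition with labels $z$, define
$$\mathrm{PL}_n(z)=\prod_{i=1}^n\frac{n_{z_i}\phi(y_i-\bar y_{z_i})}{\sum_kn_k\phi(y_i-\bar y_k)} .$$
This is a plug-in version of the pseudo-likelihood of Besag (1975).

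**Theorem 4.2 (Law of the random minimizer).**

*(a) For every $\eta>0$,*
$$Q_n\Big\{z:\Big|\frac{Q_n(z)}{\det(I-R)\,\mathrm{PL}_n(z)}-1\Big|>\eta\Big\}\to0\quad\text{in probability.}$$

*(b) In probability,*
$$\|Q_n-\Pi_n^K\|_{TV}\to\big\|N(0,I)-N\big(0,(I-R)^{-1}\big)\big\|_{TV}\in(0,1).$$

*(c) Draws from $Q_n$ and $\Pi_n$ can be coupled at distance $O_P(\sqrt n)$.*

Changing the noise law does not remove the gap in (b), at least in the following case. The statement is in the spirit of Yellott's (1977) characterization of Gumbel noise.

**Proposition 4.1 (No better additive noise).** *Assume (W), with affinely independent $\mu_k$. Take $\nu=0$ and fix $\kappa=K$. Replace the vectors $(\log W_{ik})_{k\le K}$ by i.i.d. vectors $(e_{ik})_{k\le K}$ from any fixed law, independent of the data. Then the total variation distance between the law of the minimizer and $\Pi_n^K$ tends in probability either to the limit in Theorem 4.2(b) or to one.*

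### 4.3 The Dirichlet process posterior

**Theorem 4.3 (Recovery of the posterior partition).** *Suppose that $u_n/\varepsilon_n\to\infty$ and $B_n(\varepsilon_n/u_n)^\alpha\to\infty$. Let $Q_n^{\mathrm{res}}$ be the law, given the data, of the output of Algorithm 1. Then*
$$\|Q_n^{\mathrm{res}}-\Pi_n\|_{TV}\to0\quad\text{in probability.}$$

Given any $B_n\to\infty$, one may take $\lambda_n=n^{3/4}$ and $u_n=\varepsilon_n\min\{B_n^{1/(2\alpha)},\log n\}$. If it is not known whether (W) or (M) holds, then $u_n=n^{-1/2}\log n$ and $B_n=\lceil n^\alpha\rceil$ serve for both.

**Comments on Assumptions of Theorem 4.3.** The ordering of the centroids only decides which column of weights belongs to which cluster. Any fixed direction that separates the $\mu_k$ would serve. Total variation controls every feature of the partition, including the number of clusters and all co-clustering probabilities. The theorem does not cover unknown covariances, growing dimension, or an infinitely supported $G_*$. It also assumes exact minimization of (3.1), and it makes no claim about an arbitrary local search.

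## Supplementary Material

### S.1 Conventions

Let $F_n$ be the empirical distribution, and define $D_n$ as $D$ with $F_n$ in place of $F_*$. Call a deterministic sequence of samples *good* if
$$F_n\to F_*\text{ weakly},\qquad \sup_n\int e^{a|y|}dF_n<\infty\ \text{ for all }a,\qquad \|D_n-D\|_{C^2(\Theta)}=O(n^{-1/2}).$$
For each $\eta>0$ there are sets of samples, of probability at least $1-\eta$, such that every sequence chosen from them is good. The second property follows from Markov's inequality for $a=1,2,\dots$. The third follows from Sobolev embedding, since each $\theta$-derivative of $\phi(y-\theta)/f_{G_*}(y)$ is at most $Ce^{C|y|}$ on a ball containing $\Theta$.

A limit that holds along every good sequence therefore holds in probability. Except in Section S.7, we fix a good sequence and take $n$ large. Then $\max_ie^{a|y_i|}=o(n^c)$ for all $a,c>0$. The positive constants $c,C$ may change from line to line.

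Encode a list $(w_k,\theta_k)_{k\le\kappa}$ by $\beta_k=(\log w_k-|\theta_k|^2/2,\ \theta_k)$, and put
$$x_\beta=\sum_kw_k\delta_{\theta_k},\qquad A(\beta)=|x_\beta| .$$
Thus $w_k\phi(y-\theta_k)=\phi(y)e^{\beta\cdot t_k(y)}$. Let $\beta_*$ encode $G_*$. Then $\nabla^2A(\beta_*)=J$. Since $D(\mu_k)=1$ and $\nabla D(\mu_k)=0$,
$$\tau_*:=\nabla A(\beta_*)=\int\sum_kp_kt_k\,dF_* .$$

### S.2 The likelihood and the posterior

Let $\Theta_k$ be the Voronoi cell of $\mu_k$ in $\Theta$. Put $\chi(\theta)=\min_k|\theta-\mu_k|^2$ and $\pi_0=\min_k\pi_k$. For a finite measure $x$ on $\Theta$, set
$$\Delta_1=\sum_k\Big\{|x(\Theta_k)-\pi_k|+\Big|\int_{\Theta_k}(\theta-\mu_k)\,dx\Big|\Big\},\qquad \Delta_2=\int\chi\,dx,$$
$$\Delta=\Delta_1+\Delta_2,\qquad N(x)=\max\{\sqrt n\,\Delta_1,\ \Delta_2/\varepsilon_n\}.$$
Such discrepancies are used by Gassiat and van Handel (2014) and Ascolani (2026). Under (W), Lemma S.2 sharpens the latter's concentration bound for the Gaussian kernel.

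**Lemma S.1.** *For every $x$, the difference $\ell_n(x)-\ell_n(G_*)$ is at most $C-cn\min(\Delta,\Delta^2)$ and at most $C-cN(x)$. For fixed $L$ it is bounded below on $\{N\le L\}$. Moreover $J-V$ is positive definite.*

*Proof.* Taylor expansion on each cell gives
$$\Big|\int u\,d(x-G_*)\Big|\le C\|u\|_{C^2(\Theta)}\,\Delta.\tag{S.1}$$
With $r_i=f_x(y_i)/f_{G_*}(y_i)-1$,
$$\ell_n(x)-\ell_n(G_*)=n\int(D_n-D)\,d(x-G_*)-n\int(1-D)\,dx-\sum_i\{r_i-\log(1+r_i)\}.\tag{S.2}$$
The first term is $O(\sqrt n\Delta)$. The integral $\int(1-D)\,dx$ is zero under (W) and is comparable to $\Delta_2$ under (M). We now bound the last sum from below.

There are finitely many smooth $u_j$ with $\max_j|\int u_j\,d(x-G_*)|\ge c\Delta$ for all $x$. Indeed, $\prod_k|\theta-\mu_k|^2$ controls $\Delta_2$. Next take functions that equal $1$, or a coordinate of $\theta-\mu_k$, near $\mu_k$ and vanish near the other atoms. They recover the terms of $\Delta_1$ up to $O(\Delta_2)$.

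For bounded continuous $g$, let $S_g(\theta)=\int g(y)\phi(y-\theta)f_{G_*}(y)^{-1}dF_*(y)$. These functions approximate every smooth function in $C^2(\Theta)$. Otherwise, by the Hahn–Banach theorem, a nonzero compactly supported distribution would annihilate them all. Its convolution with $\phi$ would vanish $F_*$-almost everywhere, and hence everywhere by analyticity. Taking Fourier transforms gives a contradiction.

Replacing $F_*$ by $F_n$ changes each $S_g$ by $o(1)$ in $C^2(\Theta)$. By (S.1), for every $x$ there is therefore a $g$ from a fixed finite family, with $|g|\le1$, such that
$$\sum_ig(y_i)r_i\ge c_1n\Delta .$$
For $|s|\le1/2$ and $r>-1$ we have $r-\log(1+r)\ge sr+s+\log(1-s)\ge sr-s^2$. Apply this with $s=g(y_i)\min(c_1\Delta,1)/2$. The last sum in (S.2) is then at least $cn\min(\Delta,\Delta^2)$. Both upper bounds follow, since $n\min(\Delta,\Delta^2)\ge\sqrt n\Delta-1$.

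If $N(x)\le L$, then $|r_i|\le Ce^{C|y_i|}\Delta\le1/2$ by (S.1). The last sum is then at most $\sum_ir_i^2=O(1)$, and the other terms of (S.2) are also $O(1)$.

Finally, divide the first upper bound by $n$ and let $n\to\infty$. Near $\beta_*$, the population log-likelihood of $x_\beta$ lies at least $c|\beta-\beta_*|^2$ below its value at $\beta_*$. Its Hessian there is $V-J$. ∎

Let $\mathfrak m$ be the image of $s^{\alpha-1}ds\otimes DP(\alpha H)(dG)$ under $x=sG$. Under the probability measure
$$Z_n^{-1}e^{\ell_n(x)}\,\mathfrak m(dx),\tag{S.3}$$
the normalization $x/|x|$ has the DPM posterior law.

Let $\gamma$ be the gamma process, whose atoms form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,H(d\theta)$. For bounded $g\ge1$, the measure $e^{-\int g\,dx}\mathfrak m(dx)$ equals $\Gamma(\alpha)e^{-\alpha\int\log g\,dH}$ times the law of $\gamma/g$. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) then gives, for $F\ge0$,
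$$\int\sum F\Big(w,\theta,\,x-\sum_kw_k\delta_{\theta_k}\Big)\mathfrak m(dx)=\iint F(w,\theta,\nu)\prod_{k=1}^K\frac{\alpha\,dw_k}{w_k}H(d\theta_k)\ \mathfrak m(d\nu).\tag{S.4}$$
The sum on the left runs over $K$-tuples of distinct atoms of $x$.

Put $w_0=\pi_0/(4q+4)$. Call $x$ *$u$-regular* if $x=x_\beta+\nu$ with $\theta_k\in\Theta_k$ and $w_k\ge w_0$ for $k\le K$, and $|\nu|\le u$. This decomposition is unique when $u<w_0$.

**Lemma S.2.** *We have $Z_n\ge c\,e^{\ell_n(G_*)}n^{-q/2}\varepsilon_n^\alpha$. Under (S.3), $N(x)=O_P(1)$, and $x$ is $u_n$-regular with probability tending to one whenever $u_n/\varepsilon_n\to\infty$. Consequently $|\nu|=O_P(\varepsilon_n)$ and $\beta-\beta_*=O_P(n^{-1/2})$.*

*Proof.* For the bound on $Z_n$, apply (S.4) and Lemma S.1 on the set where $|w_k-\pi_k|$ and $|\theta_k-\mu_k|$ are at most $n^{-1/2}$ and $|\nu|\le\varepsilon_n$.

Now take $0<b\le a\le\pi_0/2$, and let $E=\{\Delta_1\le a,\ \Delta_2\le b\}$. On $E$ we have $|x|\le2$ and $x(\Theta_k)\ge\pi_0/2$. Let $P_b$ be the law of $\gamma/(1+\chi/b)$. Since $\log\chi$ is $H$-integrable, every measurable set $S$ satisfies
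$$\mathfrak m\Big\{\nu\in S:|\nu|\le2,\ \int\chi\,d\nu\le b\Big\}\le e^3\int_Se^{-\int(1+\chi/b)d\nu}\,\mathfrak m(d\nu)\le Cb^\alpha P_b(S).\tag{S.5}$$
Also $P_b(|\nu|>u)\le\omega(u/b)$, where $\omega(r)=P(\int\chi^{-1}d\gamma>r)$. We have $\omega(r)\to0$ as $r\to\infty$, because $\int\log(1+1/\chi)\,dH<\infty$. Split $E$ into two parts.

*Every cell contains an atom of mass at least $w_0$.* Apply (S.4) to such atoms. Given $\nu$, the constraint $\Delta_1\le a$ confines each $(w_k,\theta_k)$ to a set of measure at most $Ca^{d+1}$. By (S.5), this part of $E$ has $\mathfrak m$-measure at most $Ca^qb^\alpha$. Its subset that is not $u$-regular has measure at most $Ca^qb^\alpha\omega(u/b)$.

*Some cell contains no such atom.* The total mass $X$ of the atoms lighter than $w_0$ is then at least $\pi_0/2$. For $s>0$, under $P_b$,
$$\log Ee^{sX}\le\frac{\alpha e^{sw_0}}{w_0}\int\frac b{b+\chi}\,dH\le Ce^{sw_0}\sqrt b .$$
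Choosing $e^{sw_0}=b^{-1/2}$ gives $P_b(X\ge\pi_0/2)\le Cb^{q+1}$. By (S.5), this part has measure at most $Ca^qb^{\alpha+1}$.

Apply these bounds to the shells $\{j-1\le N<j\}$ with $j\le\pi_0\sqrt n/2$, taking $a=j/\sqrt n$ and $b=j\varepsilon_n$. By Lemma S.1 and the bound on $Z_n$, shell $j$ has posterior probability at most $Ce^{-cj}j^{q+\alpha}$. Its part that is not $u_n$-regular has probability at most
$$Ce^{-cj}j^{q+\alpha}\big\{\omega\big(u_n/(j\varepsilon_n)\big)+j\varepsilon_n\big\}.$$
The remaining shells have $\mathfrak m$-measure at most $Cj^\alpha$, so together they have probability $O(e^{-c\sqrt n})$. Dominated convergence completes the proof. ∎

### S.3 The objective and its fixed points

All bounds in Sections S.3 and S.4 are uniform over $|\nu|\le u_n$.

First merge the satellites. For each $i$,
$$\min_j\frac{W'_{ij}}{\nu_j\phi(y_i-\zeta_j)}=\frac{W_{i0}}{f_\nu(y_i)},\qquad W_{i0}\sim\mathrm{Exp}(1).$$
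The minimizing $j$ is independent of $W_{i0}$ and has probabilities proportional to $\nu_j\phi(y_i-\zeta_j)$. We may therefore give all satellites the single label $0$, which is unavailable if $\nu=0$. Let $z^*$ be the minimizing label vector.

Put $t_{ik}=t_k(y_i)$, $t_{i0}=0$ and $T(z)=\sum_it_{iz_i}$. The blocks of $T(z)$ are $(n_k,S_k)$, where $S_k=n_k\bar y_k$. Up to a term that does not depend on $z$,
$$-\mathscr L(z)=\Phi_n(T(z))+\sum_{i:z_i=0}\log\frac{f_\nu(y_i)}{\phi(y_i)}-\sum_i\log W_{iz_i}-\lambda_n\kappa,\tag{S.6}$$
where
$$\Phi_n(T)=\sum_k\Big\{\frac{|S_k|^2}{2n_k}+\log\Gamma(n_k)-n_k\log n\Big\}.$$
The function $\Phi_n$ is convex. If $A^*$ is the convex conjugate of $A$, then
$$\Phi_n(T)-nA^*(T/n)=\sum_k\{\log\Gamma(n_k)-n_k\log n_k+n_k\},$$
which is at most $\kappa(1+\log n)$ in absolute value.

Let $\bar\beta(z)$ encode $(n_k/n,\bar y_k)_k$, so that $n\nabla A(\bar\beta(z))=T(z)$. Put $\beta(z)=\nabla\Phi_n(T(z))$. When $\kappa=K$ and $T/n\to\tau_*$, Stirling's formula gives
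$$\beta(z)-\bar\beta(z)=O(1/n),\qquad n\nabla^2\Phi_n(T)\to J^{-1}.\tag{S.7}$$

Define the label probabilities
$$p_{ik}(\beta)=\frac{w_k\phi(y_i-\theta_k)}{f_{x_\beta+\nu}(y_i)},\qquad p_{i0}(\beta)=\frac{f_\nu(y_i)}{f_{x_\beta+\nu}(y_i)},$$
and the complete-data likelihood
$$g_\nu(z,\beta)=e^{\ell_n(x_\beta+\nu)}\prod_ip_{iz_i}(\beta).\tag{S.8}$$
Identity (S.8) is the factorization used by Chib (1995). As a function of $\beta$, it is proportional to $\exp\{\beta\cdot T(z)-nA(\beta)\}$. Its maximum is thus $g_\nu(z):=g_\nu(z,\bar\beta(z))$.

The labels $z_i(\beta)=\arg\min_kW_{ik}/p_{ik}(\beta)$ are independent, with laws $p_{i\cdot}(\beta)$. Call $z$ a *fixed point* if $z_i=z_i(\beta(z))$ for all $i$. Then, exactly,
$$P(z\text{ is a fixed point})=\prod_ip_{iz_i}(\beta(z)).\tag{S.9}$$
With $p_{ik}=p_{ik}(\beta(z))$, define the scaled gaps
$$s_{ik}=n\log\frac{W_{ik}/p_{ik}}{W_{iz_i}/p_{iz_i}} .$$
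For $z'$ with the same $\kappa$, write $T=T(z)$ and $T'=T(z')$. Then (S.6) gives
$$\mathscr L(z')-\mathscr L(z)=\frac1n\sum_is_{iz_i'}-\big\{\Phi_n(T')-\Phi_n(T)-\nabla\Phi_n(T)\cdot(T'-T)\big\}.\tag{S.10}$$
The term in braces is nonnegative. Hence an allocation that no single relabeling improves is almost surely a fixed point.

**Typical allocations.** Let $P_z$ be the empirical law of the pairs $(y_i,z_i)$. Let $P_*(dy,k)=p_k(y)F_*(dy)$, with no mass on label $0$. Put $\delta_n=(\lambda_n/n)^{1/4}$.

Under the product law $\prod_ip_{iz_i}(\beta_*)$, the mean of $P_z$ tends to $P_*$. Apply Hoeffding's inequality to finitely many bounded test functions. It shows that $P_z$ leaves any fixed weak neighborhood of $P_*$ with exponentially small probability. Moving $\beta$ by at most $\delta_n$ changes each product by a factor $e^{o(n)}$.

We can therefore choose $\epsilon_n\to0$ slowly enough that
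$$\sum_{z\notin\mathcal Z_n}\ \sup_{|\beta-\beta_*|\le\delta_n}\ \prod_ip_{iz_i}(\beta)\le e^{-\sqrt n},\tag{S.11}$$
where $\mathcal Z_n$ is the set of $z\in\{0,\dots,K\}^n$ with $P_z$ within $\epsilon_n$ of $P_*$ in the bounded Lipschitz metric. By uniform integrability, $T(z)/n\to\tau_*$ uniformly on $\mathcal Z_n$. In particular, every member of $\mathcal Z_n$ is admissible.

**Lemma S.3.** *$P(z^*\notin\mathcal Z_n)\le\eta_n$, where $n^a\eta_n\to0$ for every $a$.*

*Proof.* For a list $\beta$ of any length $\kappa$, let $M(\beta)=-\sum_i\log\min_k\{W_{ik}/p_{ik}(\beta)\}$. For fixed $\beta$, this is a sum of $n$ independent standard Gumbel variables. Its mean $m_n$ does not depend on $\beta$. By (S.8),
$$\log g_\nu(z,\beta)-\sum_i\log W_{iz_i}\le\ell_n(x_\beta+\nu)+M(\beta),\tag{S.12}$$
with equality at $z=z(\beta)$.

Put $\eta=1/(8K+12)$. Consider the lists with $nw_k\in\{1,\dots,n\}$ and $\theta_k\in\Theta$. Rounding the $\theta_k$ to a $1/n$-net changes $M$ by $O(1)$ and leaves at most $(Cn^{d+1})^\kappa$ lists of length $\kappa$. For each rounded list, Bernstein's inequality bounds the probability of a deviation $\eta\lambda_n(\kappa+1)/2$ by $2e^{-c(\kappa+1)\lambda_n^2/n}$. By (3.2) and a union bound, outside an event of probability $e^{-c\lambda_n^2/n}$,
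$$|M(\beta)-m_n|\le\eta\lambda_n(\kappa+1)$$
for all these lists and for $\beta_*$.

By (S.11), $z(\beta_*)$ is admissible except with probability $e^{-\sqrt n}$. Compare its objective value with that of $z^*$, using (S.6) and (S.12). Since $\ell_n(G_*+\nu)\ge\ell_n(G_*)-nu_n$, the minimizer satisfies
$$\ell_n(\hat x)-\ell_n(G_*)\ge\lambda_n(\kappa-K)-2\eta\lambda_n(\kappa+K+2).$$
If $\kappa>K$, the right side is at least $\lambda_n/2$, which contradicts Lemma S.1. Thus $\kappa\le K$, and the same lemma gives $\Delta(\hat x)\le C(\lambda_n/n)^{1/2}$.

Since $|\nu|\le u_n$, each cell $\Theta_k$ contains exactly one centroid. By the ordering convention it is the $k$th one. Hence $|\beta(z^*)-\beta_*|\le\delta_n$. Single relabelings of $z^*$ remain admissible, so $z^*$ is a fixed point. Now apply (S.9) and (S.11). ∎

### S.4 The probability that a fixed point is optimal

**Lemma S.4.** *There are a constant $c_*\in[0,1]$ and numbers $c_n(z,\nu)$, converging to $c_*$ uniformly over $z\in\mathcal Z_n$ and $|\nu|\le u_n$, such that*
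$$\sum_z\Big|P(z^*=z)-1_{\mathcal Z_n}(z)\,c_n(z,\nu)\,g_\nu(z)\,e^{-\ell_n(\hat x(z))}\Big|\le2\eta_n .$$

*Proof.* **Step 1: reduction.** Put $\delta_n'=n^{-1/4}+\sup_{\mathcal Z_n}|T/n-\tau_*|$, and let
$$\mathcal N_n=\{z\in\{0,\dots,K\}^n:\ |T(z)/n-\tau_*|\le\delta_n'\}.$$
Its members are admissible. Changing at most $\sqrt n$ labels of a member of $\mathcal Z_n$ gives a member of $\mathcal N_n$.

Let $\tilde z$ minimize $\mathscr L$ over $\mathcal N_n$. Whenever $z^*\in\mathcal Z_n$ we have $\tilde z=z^*$. By Lemma S.3, it suffices to evaluate $P(\tilde z=z)$ for $z\in\mathcal Z_n$. By (S.9),
$$P(\tilde z=z)=h_n\prod_ip_{iz_i}(\beta(z)),\qquad h_n=P(\tilde z=z\mid z\text{ is a fixed point}).$$
The gradient of $\beta\mapsto\sum_i\log p_{iz_i}(\beta)$ is $T(z)-\sum_{i,k}p_{ik}(\beta)t_{ik}$. It is $o(n)$ on the segment from $\beta(z)$ to $\bar\beta(z)$. By (S.7) and (S.8), the product is therefore $(1+o(1))g_\nu(z)e^{-\ell_n(\hat x(z))}$.

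It remains to show that $h_n$ has the same limit along every sequence of pairs $(z,\nu)$. Fix such a sequence, and condition on $z$ being a fixed point.

**Step 2: the gaps.** Different observations remain independent under the conditioning. By lack of memory, for $k\ne z_i$,
$$s_{ik}=n\log\{1+E_{ik}/(p_{ik}E_i)\},$$
where the $E_i$ and $E_{ik}$ are independent $\mathrm{Exp}(1)$ variables. Hence
$$P(s_{ik}\le nr)=\frac{p_{ik}(e^r-1)}{1+p_{ik}(e^r-1)} .$$
On $r\ge0$, the first two derivatives of this function are bounded by one in absolute value. Therefore
$$P(s_{ik}\le s)\le s/n,\qquad |P(s_{ik}\le s)-p_{ik}s/n|\le s^2/n^2.\tag{S.13}$$

Put $v_{ik}=J^{-1/2}(t_{ik}-t_{iz_i})$ and $\varrho_n=n^{-1}\sum_i\sum_{k\ne z_i}p_{ik}\delta_{v_{ik}}$. We have $\sum_{i,k}|v_{ik}|^3=O(n)$. Since $P_z\to P_*$, the measures $\varrho_n$ converge weakly, with their second moments, to
$$\varrho=\int\sum_{k\ne l}p_k(y)p_l(y)\,\delta_{J^{-1/2}\{t_l(y)-t_k(y)\}}\,dF_*(y).$$
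This measure is symmetric and satisfies $\int vv'd\varrho=2R$. Thus $\int(\xi\cdot v)_+^2\,d\varrho=\xi'R\xi$ for every $\xi$.

For a competitor $z'\in\mathcal N_n$, put $\xi=\sum_iv_{iz_i'}$. By (S.7) and (S.10), $z'$ beats $z$ exactly when
$$\sum_is_{iz_i'}<\big(\tfrac12+o(1)\big)|\xi|^2,\tag{S.14}$$
where the $o(1)$ is deterministic and uniform over $\mathcal N_n$.

**Step 3: distant competitors.** Consider the convex random function
$$\Psi(\xi)=\sum_i\sum_{k\ne z_i}(\xi\cdot v_{ik}-s_{ik})_+ .$$
If (S.14) holds, then
$$\Psi(\xi)\ge|\xi|^2-\sum_is_{iz_i'}\ge\big(\tfrac12-o(1)\big)|\xi|^2 .$$
On the other hand, integrating (S.13) gives, uniformly for $|\xi|\le C\delta_n'n$,
$$E\Psi(\xi)=\tfrac12\xi'R\xi+o(|\xi|^2),\qquad \operatorname{Var}\Psi(\xi)\le C|\xi|^3.$$

Choose $\sigma>1$ with $\sigma^4\|R\|<1$. Choose a polytope that contains the unit ball and whose vertices $a_j$ have norm at most $\sigma$. By convexity, $\Psi(\xi)\le\max_j\Psi(\sigma ra_j)$ whenever $|\xi|\le\sigma r$. Each $\Psi(\sigma ra_j)$ has mean at most $(\sigma^4\|R\|/2+o(1))r^2$ and variance at most $Cr^3$.

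By Chebyshev's inequality, the probability that some competitor with $r\le|\xi|\le\sigma r$ beats $z$ is at most $C/r$. Sum over $r=L,\sigma L,\sigma^2L,\dots$, up to order $\delta'_nn$. The probability that some competitor with $|\xi|\ge L$ beats $z$ is at most $C/L$.

**Step 4: nearby competitors.** Let $h_{n,L}$ be the conditional probability that $z$ is not beaten by any competitor that uses only gaps $s_{ik}\le L^2$. By (S.14), a successful competitor that uses a larger gap has $|\xi|\ge L$. Hence
$$0\le h_{n,L}-h_n\le C/L .$$

Fix $L$. The probability that some observation has two gaps below $L^2$ is $O(1/n)$. By independence and (S.13), the points $(s_{ik},v_{ik})$ with $s_{ik}\le L^2$ converge in law to a Poisson process on $[0,L^2]\times\mathbb R^q$ with intensity $ds\,\varrho(dv)$. With probability tending to one, every subset of these points defines a competitor in $\mathcal N_n$.

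In the limiting process, equality in the limiting form of (S.14) has probability zero, because the $s$-coordinates have a density. So $h_{n,L}$ converges to the probability $c_L$ that every nonempty subset of the Poisson points satisfies
$$\sum s>\tfrac12\Big|\sum v\Big|^2 .$$
The numbers $c_L$ depend only on $\varrho$ and decrease in $L$. Thus $h_n\to c_*:=\lim_Lc_L$. ∎

### S.5 Proof of Theorem 4.2

Let $\mathcal U$ be a small fixed ball around $\beta_*$, and let $\varpi$ be continuous and positive on its closure. Laplace's method gives, uniformly over $z\in\mathcal Z_n$ and $\nu$,
$$\int_{\mathcal U}g_\nu(z,\beta)\varpi(\beta)\,d\beta=(1+o(1))\,\varpi(\beta_*)(2\pi/n)^{q/2}(\det J)^{-1/2}g_\nu(z).\tag{S.15}$$

Take $\nu=0$, and write $\ell_n(\beta)$ for $\ell_n(x_\beta)$. We have $\nabla\ell_n(\beta_*)=O(\sqrt n)$, and $-n^{-1}\nabla^2\ell_n(\beta)\to J-V$ as $n\to\infty$ and $\beta\to\beta_*$. Thus $\ell_n$ is uniformly concave on $\mathcal U$, with a maximizer $\hat\beta=\beta_*+O(n^{-1/2})$. Put
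$$\Lambda(z)=\ell_n(\hat\beta)-\ell_n(\bar\beta(z))\ge0 .$$

**The finite-mixture posterior.** As in (S.3), adjoin an independent total mass to the Dirichlet proportions. The posterior of $\beta$ is then $e^{\ell_n(\beta)}$ times a fixed prior density. By Lemma S.1, conditioning on $\beta\in\mathcal U$ after relabeling changes this posterior by $o(1)$ in total variation. We condition in this way.

Laplace's method gives $\sqrt n(\beta-\hat\beta)\Rightarrow N(0,(J-V)^{-1})$ and evaluates the normalizing constant. By (S.11), $\mathcal Z_n$ has posterior probability tending to one. By (S.15), uniformly on $\mathcal Z_n$,
$$\Pi_n^K(z)=(1+o(1))\det(I-R)^{1/2}\,g_0(z)\,e^{-\ell_n(\hat\beta)} .$$
Combine this with Lemma S.4. Up to an error of total mass $o(1)$, on $\mathcal Z_n$,
$$Q_n(z)=(c_*+o(1))\det(I-R)^{-1/2}\,e^{\Lambda(z)}\,\Pi_n^K(z).\tag{S.16}$$

Given $\beta$, the statistic $T(z)$ is a sum of independent terms. Its mean is $\nabla\ell_n(\beta)+n\nabla A(\beta)$, which equals $n\nabla A(\hat\beta)$ at $\hat\beta$. The derivative of this mean and the conditional covariance are both $n(V+o(1))$. The central limit theorem gives
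$$X=n^{-1/2}J^{-1/2}\{T(z)-n\nabla A(\hat\beta)\}\Rightarrow N\big(0,\ R+R(I-R)^{-1}R\big)=N\big(0,R(I-R)^{-1}\big).$$
Moreover $\Lambda=\frac12X'(I-R)X+o_P(1)$. Thus, under $\Pi_n^K$,
$$\Lambda\Rightarrow\tfrac12Z'RZ,\qquad Z\sim N(0,I).\tag{S.17}$$

**Tightness under $Q_n$.** The event $\{z_i(\beta)=k\}$ is an intersection of $K-1$ half-spaces in $(y_i,\log W_{i\cdot})$. These events form a Vapnik–Chervonenkis class. Symmetrization and the entropy bound for such classes (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6) give
$$E\sup_\beta\Big|\sum_it_{i,z_i(\beta)}-\sum_{i,k}p_{ik}(\beta)t_{ik}\Big|\le C\Big(\sum_i|t(y_i)|^2\Big)^{1/2}=O(\sqrt n).$$
With probability tending to one, $z^*$ is a fixed point and $T(z^*)=n\nabla A(\beta(z^*))+O(1)$. Hence $\nabla\ell_n(\beta(z^*))=O_P(\sqrt n)$. By concavity,
$$\beta(z^*)-\hat\beta=O_P(n^{-1/2}),\qquad \Lambda(z^*)=O_P(1).\tag{S.18}$$

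**Parts (a) and (b).** Sum (S.16) over $\{\Lambda\le L\}$. Let $n\to\infty$ and then $L\to\infty$. By (S.17) and (S.18),
$$1=c_*\det(I-R)^{-1/2}\,Ee^{Z'RZ/2}=c_*/\det(I-R).$$
So $c_*=\det(I-R)>0$. By (S.8), $g_0(z)e^{-\ell_n(\hat x(z))}=\mathrm{PL}_n(z)$. Lemma S.4 and Markov's inequality now give (a). Also,
$$1-\|Q_n-\Pi_n^K\|_{TV}\to E\min\big\{1,\ \det(I-R)^{1/2}e^{Z'RZ/2}\big\}.$$
The second argument of the minimum is the density ratio of $N(0,(I-R)^{-1})$ to $N(0,I)$. This proves (b).

**Part (c).** Draw $x=x_\beta+\nu$ from (S.3), independently of the weights. Generate its posterior labels as $z_i(\beta)$, using the same $W_{ik}$ and fresh $W_{i0}$. By Lemma S.2, $O_P(n\varepsilon_n)$ of these labels equal $0$.

By Lemma S.2 and (S.18), both $\beta$ and $\beta(z^*)$ are within $L/\sqrt n$ of $\beta_*$, with probability close to one when $L$ is large. An observation with two different nonzero labels must then have an unscaled gap at $\beta_*$ of at most $2L|t(y_i)|/\sqrt n$. By (S.13), the expected number of such observations is $O(L\sqrt n)$. ∎

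### S.6 Proof of Theorem 4.3

Let $\mathbb Q$ be the law of one pair $(\nu,z^*)$ in Algorithm 1. Its first marginal is $\alpha u_n^{-\alpha}\mathfrak m$, restricted to $\{|\nu|\le u_n\}$. By Lemma S.1 we can choose $C$ so that
$$w=\exp\{\ell_n(\hat x)-\ell_n(G_*)-C\}\le1 .$$
Put $a_n=\int w\,d\mathbb Q$. Define the finite measure
$$\mathbb G(d\nu,z)=g_\nu(z)\,\mathfrak m(d\nu)\qquad\text{on }\{|\nu|\le u_n\}\times\mathcal Z_n .$$
The weight $w$ cancels the likelihood factor in Lemma S.4. Up to an error of total mass $2\eta_n$,
$$w\,d\mathbb Q=(c_*+o(1))\,\alpha u_n^{-\alpha}e^{-\ell_n(G_*)-C}\,d\mathbb G.\tag{S.19}$$

Now consider the DPM posterior. By Lemma S.2 and (S.11), the event
$$x=x_\beta+\nu,\qquad \beta\in\mathcal U,\qquad |\nu|\le u_n,\qquad z\in\mathcal Z_n$$
has probability tending to one. The decomposition of $x$ is unique on this event. By (S.4) and (S.8), the joint law on it is
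$$Z_n^{-1}g_\nu(z,\beta)\,\varpi(\beta)\,d\beta\ \mathfrak m(d\nu),$$
where $\varpi$ is the density of $\prod_k\alpha w_k^{-1}dw_k\,H(d\theta_k)$ in the coordinates $\beta$.

Integrate out $\beta$ with (S.15). The posterior of $(\nu,z)$ is then within $o(1)$ of $\mathbb G/|\mathbb G|$ in total variation, and
$$|\mathbb G|\asymp n^{q/2}Z_n\ge c\,e^{\ell_n(G_*)}\varepsilon_n^\alpha .$$
Since $c_*>0$ and $(\varepsilon_n/u_n)^\alpha\ge n^{-\alpha}$, the error in (S.19) is negligible relative to its main term. Hence $a_n\ge c(\varepsilon_n/u_n)^\alpha$, and $w\mathbb Q/a_n$ is within $o(1)$ of the posterior of $(\nu,z)$.

The resampled pair has density
$$w\,E\Big[\frac{B_n}{w+w_2+\dots+w_{B_n}}\Big]\ge\frac{B_nw}{1+(B_n-1)a_n}$$
with respect to $\mathbb Q$. Here $w_2,\dots,w_{B_n}$ are the other resampling weights, and the inequality is Jensen's. Its law is therefore within $1/(B_na_n)\to0$ of $w\mathbb Q/a_n$.

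Finally, condition on $(\nu,z)$. Both the algorithm and the posterior send the observations labeled $0$ independently to the satellites, with probabilities proportional to $\nu_j\phi(y_i-\zeta_j)$. So the convergence extends to the full partition. ∎

### S.7 Proofs of Theorem 4.1 and Proposition 4.1

In this section, probabilities include the randomness of the data.

*Proof of Theorem 4.1.* **Half-spaces through a centroid.** We first show that, with probability tending to one, the following holds for every index set $C$ with $|C|\ge\pi_0n/2$. Every closed half-space whose boundary passes through $m_C$ has $F_*$-probability at least a constant $c_0>0$.

Choose $a>0$ so small that, with probability tending to one, fewer than $\pi_0n/8$ weights are below $a$ and every slab of width $2a$ contains fewer than $\pi_0n/8$ observations. This is possible by absolute continuity and the Glivenko–Cantelli theorem for half-spaces. By the law of large numbers, we may also assume that $\sum_iW_i^2(1+|y_i|)^2=O(n)$.

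Then $m_C$ is uniformly bounded. For every unit vector $e$,
$$\sum_{i\in C}W_i\,e\cdot(y_i-m_C)=\xi_0\,e\cdot(m_C-\mu_0)=O(1),\qquad \sum_{i\in C}W_i\,|e\cdot(y_i-m_C)|\ge a^2\pi_0n/4 .$$
The positive terms therefore sum to at least $cn$. By the Cauchy–Schwarz inequality, there are at least $c'n$ of them. A second use of the Glivenko–Cantelli theorem proves the claim. Since each $p_k$ is positive, every such half-space $\mathcal H$ satisfies $\int_{\mathcal H}p_k\,dF_*\ge c_1>0$ for all $k$.

**Comparison with a posterior draw.** By Lemma S.2 and (S.11), a posterior draw satisfies $P_z\to P_*$ in probability. Weak convergence to an absolutely continuous law is uniform over half-spaces (Ranga Rao, 1962). So, with probability tending to one, each of the posterior clusters $C_1,C_2$ has at least $3\pi_0n/4$ members and at least $c_1n/2$ members in every such $\mathcal H$.

Suppose that a stable partition is at distance less than $n\min(c_1/2,\pi_0/4)$ from the draw. It then has distinct clusters $C_1',C_2'$, each of size at least $\pi_0n/2$, with $|C_k\triangle C_k'|<c_1n/2$. Name them so that $|C_2'|\le|C_1'|$, and let their centroids be $m_1,m_2$. Almost surely, no two disjoint nonempty index sets have the same centroid, so $m_1\ne m_2$.

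By (4.1), every $i\in C_2'$ satisfies $\|y_i-m_2\|_\Sigma\le\|y_i-m_1\|_\Sigma$. Thus $C_2'$ has no member in
$$\mathcal H=\{y:(y-m_1)'\Sigma^{-1}(m_1-m_2)\ge0\}.$$
But $C_2$ has at least $c_1n/2$ members in $\mathcal H$, which is a contradiction. ∎

*Proof of Proposition 4.1.* Suppose that the total variation distance does not tend to one in probability. Along a subsequence, the minimizer $z$ then has $P_z$ arbitrarily close to $P_*$ with probability bounded away from zero. On this event, $\beta(z)$ is close to $\beta_*$. The convexity argument following (S.10) shows that $z_i$ maximizes $\beta(z)\cdot t_k(y_i)-e_{ik}$ over $k$.

Let $z_i^\circ$ maximize $\beta_*\cdot t_k(y_i)-e_{ik}$. Ties have probability zero, because $y_i$ has a density and the $\mu_k$ are distinct. The fraction of $i$ with $z_i\ne z_i^\circ$ is therefore arbitrarily small. By the law of large numbers, $(y_1,z_1^\circ)$ must have law $P_*$.

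Put $a_k(y)=\beta_*\cdot\{t_k(y)-t_1(y)\}$. For almost every $y$, we obtain
$$P\big(e_{1k}-e_{11}\ge a_k(y)\text{ for all }k\ge2\big)=\Big(1+\sum_{k\ge2}e^{a_k(y)}\Big)^{-1}.$$
By affine independence, $y\mapsto(a_k(y))_{k\ge2}$ maps onto $\mathbb R^{K-1}$. The identity thus holds on a dense set of thresholds. Its right side is the continuous survival function of $(\log W_{1k}-\log W_{11})_{k\ge2}$, so the two vectors of differences have the same law.

The minimizer depends on the noise only through these differences. Its law is therefore the same as under exponential weights. By Lemma S.3, fixing $\kappa=K$ changes that law by $o(1)$, and Theorem 4.2(b) applies. ∎
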